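# Exponential convergence of extended hp finite elements for planar distributed control problems with analytic data and arbitrary active sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear quadratic control problems for the operator $-\Delta+c$ on a polygon, with distributed control, box constraints, positive control cost and analytic data. We prove that there are $hp$ spaces of size $N$ for which the discretization error is at most $C\exp(-bN^\kappa)$. They are built on shape regular meshes and enriched by kinks along polynomial curves. Nothing is assumed about the active set, and the polygon need not be convex. The discrete central path of the logarithmic barrier method obeys the same bound up to a term of order $\sqrt\mu$. The result is a-priori: the spaces are adapted to the solution, and $\kappa>0$ depends on the data.

**Keywords.** Optimal control, control constraints, $hp$-finite elements, exponential convergence, degenerate free boundary.

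**MSC classification.** 49M25, 65N30, 35R35, 90C51

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon and $\nu>0$. Our subject is the problem

$$
(\mathbf P)\quad\begin{cases}\text{minimize } J(u,y):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2\\ \text{subject to}\\ Ay=u+f,\\ u_a\le u\le u_b\ \text{ a.e. in }\Omega .\end{cases}
$$

Here $A=-\Delta+c_A:Y\to Y^*$ with a constant $c_A$. Either $Y=H_0^1(\Omega)$ and $c_A\ge0$, or $Y=H^1(\Omega)$ and $c_A>0$. The following hypothesis is in force throughout.

**Assumption 1.1.** The functions $y_d,f,u_a,u_b$ are real analytic in a neighborhood of $\bar\Omega$, and $u_a<u_b$ on $\bar\Omega$.

For linear elliptic equations with such data, $hp$-FEM converges exponentially [8]. Less is known under pointwise control constraints. Algebraic rates were obtained with boundary concentrated meshes [3] and with quadratic elements [17]. Error estimators for $hp$ discretizations of control problems are studied in [2, 6, 14]. For boundary control, Wachsmuth and Wurst [20] proved exponential convergence under the hypothesis that the control has finitely many switching points. For distributed control, the same authors [19] combined an interior point method with adaptive $hp$ refinement. That paper, our starting point, proves convergence in function space and gives no rate in the number of unknowns.

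The obstacle is the set where the control switches between active and inactive. At nondegenerate points it can be studied by hodograph methods [11]. In general, however, its branches may cross, touch or coincide, and they may run into edges and corners. We know of no theorem stating that there are finitely many of them.

We prove exponential convergence without any hypothesis on this set (Theorem 2.2 and Corollary 2.3). To our knowledge this is the first such result for distributed controls with pointwise bounds. We show that suitable spaces exist. We do not bound the cost of finding them.

The idea is as follows. If the switching set is known up to an error $\tau$, freezing the active set gives a piecewise analytic approximation with error $\tau^{1+\beta}$. This is the gain behind active set Newton methods [9]. Accuracy $e^{-L}$ therefore needs $O(\log L)$ rounds. Resolving the zero set afresh in each round would multiply the number of cells by a power of $L$ each time, which is too much. We show that this price is paid only a bounded number of times, namely when a cluster of branches splits. In all other rounds a weighted count of the cells grows by a constant factor, by Rouché's theorem. The grouping of roots by distance goes back to Kuo and Lu [13], and analytic covers of logarithmic size to Yomdin [21], see also [5]. Those works treat analytic or algebraic functions, whereas our function is only finitely smooth across its own zero set.

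Section 2 states the results. Section 3 provides local analytic approximations. Sections 4 and 5 construct a cover of the switching set, and section 6 turns it into a finite element space.

**Notation.** We write $B(x,r)$ for balls in $\mathbb R^2$, $B_{\mathbb C}(x,r)$ for balls in $\mathbb C^2$, $D(x,r)$ for discs in $\mathbb C$, and $t^+=\max(t,0)$. A norm without index is the supremum over $B_{\mathbb C}(0,1)$. Apart from the roots in section 5, all holomorphic functions are real at real points. Cartesian coordinates $(x_1,x_2)$ are chosen as convenient. Generic positive constants are denoted by $c,C$.

## 2 Discretization and main result

### 2.1 The optimality system

The solution $(u,y)$ of $(\mathbf P)$ and its adjoint $q$ are characterized by

$$
Ay=u+f,\qquad Aq=y-y_d,\qquad u=\max\big(u_a,\min(u_b,-q/\nu)\big).
$$

By [7], $y,q\in W^{1,4}(\Omega)\subset C^{0,1/2}(\bar\Omega)$. Put $w_a=-q/\nu-u_a$ and $w_b=q/\nu+u_b$, so that $w_a+w_b>0$. The *switching set* is

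$$
\Sigma=\Sigma_a\cup\Sigma_b,\qquad \Sigma_a=\{w_a=0\}\cap\overline{\{w_a>0\}},\qquad \Sigma_b=\{w_b=0\}\cap\overline{\{w_b>0\}}.
$$

A change of sign exchanges the two bounds, so it suffices to study $w:=w_a$. Near $\Sigma_a$ we have $w_b>0$ and hence $u=u_a+w^+$.

### 2.2 Extended hp spaces

We use partition of unity spaces [15] with the kink enrichment of extended finite element methods [18].

**Definition 2.1.** Let $\mathcal T$ be a conforming triangulation of $\Omega$ with hat functions $\Phi_z$. A *cut* of degree $p$ is a function $g=x_2-\phi(x_1)$ in some Cartesian coordinates, where $\phi$ is a polynomial of degree at most $p$. Attach at most $K$ cuts to each vertex $z$. Then

$$
V:=Y\cap\operatorname{span}\{\Phi_z\pi,\ \Phi_z\pi g^+ \mid z\text{ a vertex},\ g\text{ a cut at }z,\ \pi\in\mathbb P_p\}
$$

is an *extended $hp$ space* of *size* $(K+1)(p+1)^2\,\#\mathcal T$.

Its elements are continuous piecewise polynomials. Up to a constant factor, the size bounds both $\dim V$ and the number of real parameters that describe $V$.

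**Theorem 2.2.** *Under Assumption 1.1 there are $C,b,\kappa>0$ and $K\in\mathbb N$, depending on the data of $(\mathbf P)$, with the following property. For every sufficiently large $N$ there is an extended $hp$ space $V$ of size at most $N$ such that*

$$
\inf_{v\in V}\|y-v\|_{H^1(\Omega)}+\inf_{v\in V}\|q-v\|_{H^1(\Omega)}\le C\exp(-bN^\kappa).
$$

*The meshes are shape regular uniformly in $N$.*

The proof occupies sections 3 to 6.

### 2.3 The discrete barrier problem

For a control $v$ let $y_V(v),q_V(v)\in V$ be the Galerkin state and adjoint, and put $j_V(v)=J(v,y_V(v))$. For $\mu\ge0$ let $u_\mu$ minimize

$$
j_V(v)-\mu\int_\Omega\ln(v-u_a)+\ln(u_b-v)\,dx\qquad\text{over } u_a\le v\le u_b .
$$

The control $u_\mu$ is determined pointwise by $q_V(u_\mu)$. For $\mu=0$ the barrier is omitted, which gives the variational discretization of [10].

**Corollary 2.3.** *For the spaces of Theorem 2.2 and all $\mu\ge0$,*

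$$
\|u-u_\mu\|_{L^2}+\|y-y_V(u_\mu)\|_{H^1}+\|q-q_V(u_\mu)\|_{H^1}\le C\big(\exp(-bN^\kappa)+\sqrt\mu\big).
$$

*Proof.* For $\mu>0$ the optimality condition is $j_V'(u_\mu)=\mu/(u_\mu-u_a)-\mu/(u_b-u_\mu)$, as in [19, Theorem 2.7]. Hence $(j_V'(u_\mu),u_\mu-u)\le2\mu|\Omega|$, and this also holds for $\mu=0$. Since $(\nu u+q,u_\mu-u)\ge0$,

$$
\nu\|u_\mu-u\|_{L^2}^2\le(j_V'(u_\mu)-j_V'(u),u_\mu-u)\le2\mu|\Omega|+(q-q_V(u),u_\mu-u).
$$

Céa's lemma bounds $y-y_V(u)$ and $q-q_V(u)$ by the best approximation errors. Stability of the Galerkin method completes the proof. $\square$

## 3 Local analytic models

The two constants theorem [16], applied in each variable, gives the following fact.

**Lemma 3.1.** *For every $n$ there is $c>0$ with this property. Let $0<\delta<1$, and let $G$ be holomorphic on $D(0,1)^2$ with $|G|\le\delta^{-n}$. If $|G|\le\delta$ on $[0,1)^2$, then $|G|\le\delta^{3/4}$ on $D(0,c)^2$.*

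### 3.1 Freezing the active set

Consider a rectangle $\mathcal R=(x_c-r,x_c+r)\times(\phi_0,\phi_{s+1})\subset\Omega$ on which $w_b>0$. Its lower side may be designated a *boundary side* if it lies in $\partial\Omega$, and then we take $\phi_0=0$. All other sides are called *free*. Let $\mathcal R'$ consist of the points of $\bar{\mathcal R}$ at distance at least $r/2$ from the free sides. Let $Y_{\mathcal R}$ consist of the functions in $Y$ that vanish outside $\mathcal R$.

Let $\phi_1,\dots,\phi_s$, $s\ge0$, be holomorphic on $D(x_c,r)$. With $e_j=\phi_{j+1}-\phi_j$ and some $d\in(0,r]$, assume

$$
|\phi_j'|\le\tfrac12,\qquad r|e_j'|\le2|e_j|,\qquad e_j(x_c)\ge d\qquad(0\le j\le s).\tag{3.1}
$$

The graphs of these *interfaces* divide $\mathcal R$ into *layers*. Let $\chi\in\{0,1\}$ be constant on each layer. We seek $(\tilde y,\tilde q)\in(y,q)+Y_{\mathcal R}^2$ with

$$
A\tilde y=u_a+f+\chi\tilde w,\quad A\tilde q=\tilde y-y_d\quad\text{in }Y_{\mathcal R}^*,\qquad\tilde w:=-\tilde q/\nu-u_a.\tag{3.2}
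$$

**Lemma 3.2.** *There are $r_0,c_*,C>0$, depending only on the data, such that (3.2) has a unique solution if $\operatorname{diam}\mathcal R\le r_0$. Moreover:*

1. *The norms of $y-\tilde y$ and $q-\tilde q$ in $H^1(\mathcal R)$ and $L^\infty(\mathcal R)$ are at most $C\|w^+-\chi w\|_{L^2(\mathcal R)}$.*
2. *Let $x\in\mathcal R'$ lie in the closure of a layer. On the part of this layer in $B(x,c_*r)$, the functions $\tilde y,\tilde q$ agree with holomorphic functions on $B_{\mathbb C}(x,c_*r)$ that are bounded by $Cd^{-2}$.*

*Proof.* Poincaré's inequality holds on $Y_{\mathcal R}$ with constant $Cr$, so (3.2) is coercive for small $r_0$. The errors solve the same linear system with the single source $w^+-\chi w$. This gives the $H^1$ bound. The $L^\infty$ bound follows by comparison with the Green's function of a unit disc, after even reflection at a Neumann side.

For the second claim we use the parameter trick of [1]. Flatten the layers by

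$$
\Psi(x_1,t)=\Big(x_1,\ \phi_j(x_1)+(t-\phi_j(x_c))\frac{e_j(x_1)}{e_j(x_c)}\Big),\qquad\phi_j(x_c)\le t\le\phi_{j+1}(x_c).
$$

By (3.1), $\Psi$ is uniformly bi-Lipschitz. So $Z=(\tilde y,\tilde q)\circ\Psi$ solves a uniformly coercive system in divergence form. On the $j$th strip, its coefficients and right hand side extend to bounded holomorphic functions on $D(x_c,r)\times D(\phi_j(x_c),2e_j(x_c))$.

We may assume that $d/r$ is smaller than a fixed constant. In the strip of the given layer choose a ball $B$ of radius $d/2$ whose center is within $d$ of $\Psi^{-1}(x)$. Let $\vartheta_1$ equal one on $B$ and vanish within distance $cr$ of the free sides, with $|\nabla\vartheta_1|\le C/r$. Let $\vartheta_2$ be supported in $B$ and equal one on $\frac12B$, with $|\nabla\vartheta_2|\le C/d$. For small $\zeta\in\mathbb R^2$ the map

$$
T_\zeta(x_1,t)=(x_1+\zeta_1r\vartheta_1,\ t+\zeta_2d\vartheta_2)
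$$

preserves every strip and fixes the free sides. Thus $Z\circ T_\zeta\in Z+Y_{\mathcal R}^2$ solves a transformed system. Its coefficients are holomorphic in $\zeta\in B_{\mathbb C}(0,c)$ with values in $L^\infty$, and they change by $O(|\zeta|)$. By a Neumann series, $\zeta\mapsto Z\circ T_\zeta\in H^1$ is holomorphic and bounded on a fixed smaller ball. Therefore

$$
\|\partial_1^i\partial_t^lZ\|_{L^2(\frac12B)}\le C\,i!\,l!\,(cr)^{-i}(cd)^{-l}.
$$

By Sobolev's inequality, the Cauchy data of $Z$ on the horizontal line through the center of $B$ are holomorphic on a disc of radius $cr$ and bounded by $Cd^{-2}$. The image of this line under $\Psi$ is a holomorphic graph of slope at most $\frac12$, hence uniformly noncharacteristic. After scaling by $r$, the linear Cauchy–Kovalevskaya theorem gives a holomorphic solution of the equations of this layer on a ball of radius $cr$, bounded by $Cd^{-2}$. It agrees with $(\tilde y,\tilde q)$ in the layer by analytic continuation. $\square$

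### 3.2 The order of the switching function

Let $k\ge2$ be an integer and $\beta=1/(20k)$. Call a ball with center in $\bar\Omega$ *flat* if its intersection with $\Omega$ is the whole ball or its intersection with a half plane, and $w_b>0$ there.

**Definition 3.3.** Let $m<k$. A point $x$ has *order at most $m$ at scale $R$ with constant $Q$* if $B(x,R)$ is flat and there is a holomorphic $h$ on $B_{\mathbb C}(x,R)$ such that, with $\tau=\sup|h|$,

$$
\tau\ge R^k/Q,\qquad\max_{l\le m}\|h_l\|\ge\tau/Q,\qquad|w-h|\le QR^\beta\tau\ \text{ on }B(x,R)\cap\Omega .
$$

Here $h_l$ is the homogeneous part of degree $l$ of $\xi\mapsto h(x+R\xi)$.

**Lemma 3.4.** *There is $c_1\in(0,\frac12)$, depending on $k$ and the data, such that the following holds for small $R$. Let $B(x,R)$ be flat and $\tau\ge R^k$. Let $h$ be holomorphic with $|h|\le2\tau$ on $B_{\mathbb C}(x,R)$ and $|w-h|\le R^{\beta/2}\tau$ on $B(x,R)\cap\Omega$. Then there is a holomorphic $\tilde h$ with*

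$$
|\tilde h-h|\le R^{\beta/4}\tau\ \text{ on }B_{\mathbb C}(x,c_1R),\qquad|w-\tilde h|\le CR\tau\ \text{ on }B(x,c_1R)\cap\Omega .
$$

*Proof.* Take a rectangle in $B(x,R)\cap\Omega$ with $r=R/20$ and $x\in\mathcal R'$. Use Lemma 3.2 with $s=0$ and $\chi=0$, and let $\tilde h$ be the extension of $\tilde w$. This gives the second bound. Lemma 3.1, applied to $(\tilde h-h)/\tau$, gives the first. $\square$

**Proposition 3.5.** *For every $x_0\in\Sigma_a$ there are $m<k$ and $Q,c,d_0>0$ with the following property. If $x\in\bar\Omega$, $0<|x-x_0|\le d_0$ and $0<R_0<1$, then $x$ has order at most $m$ with constant $Q$ at some scale $R$ with*

$$
\min(c|x-x_0|,R_0^2)\le R\le R_0 .
$$

*Proof. Step 1: a leading term.* Let $(\varrho,\varphi)$ be polar coordinates at $x_0$. An *expansion of order $s$* is a representation as a finite sum of terms $\varrho^\varkappa(\ln\varrho)^j\Theta(\varphi)$ plus $O(\varrho^s)$, where $\varkappa\ge0$ and $\Theta$ is analytic on the closed angular range. We use Kondrat'ev's theorem [12] in the following form, valid in a disc or a sector. If $v\in H^1$ has analytic Dirichlet or Neumann data on the sides and $\Delta v$ has an expansion of order $s\ge0$, then $v$ has one of order $s+1$.

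Regard $A$ as a differential expression and put $\hat w=Aw$. Then $A\hat w=g-w^+/\nu$ near $x_0$, with $g$ analytic. The functions $w,\hat w$ differ from $-q/\nu,-y/\nu$ by analytic functions, so their boundary data are analytic. If $w=O(\varrho^s)$, repeated use of Kondrat'ev's theorem gives expansions of order $s+1$ for $\hat w$ and $w$. Let $\varkappa\ge\frac12$ be the supremum of these $s$.

Suppose $\varkappa=\infty$. Test both equations with functions supported at distance about $\varrho$ from $x_0$, and let $\varrho\to0$. This shows that all terms in the expansions of $\hat w$, of $g$ and of the boundary data vanish. Thus $w,\hat w$ vanish to infinite order and satisfy homogeneous boundary conditions, and

$$
|\Delta w|+|\Delta\hat w|\le C(|w|+|\hat w|).
$$

Let $\varkappa_j$ be the square roots of the angular eigenvalues. They form an arithmetic progression. Take $s-1$ midway between two consecutive ones, so that $|(i\xi+s-1)^2-\varkappa_j^2|\ge c$ for all real $\xi$. Fourier transformation in $\ln\varrho$ gives

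$$
\|\varrho^{-s}v\|_{L^2}\le C\|\varrho^{2-s}\Delta v\|_{L^2}
$$

for the products $v$ of $w$ and $\hat w$ with a radial cutoff, with $C$ independent of $s$. Caccioppoli's inequality justifies this at $x_0$. For a cutoff of small support the zero order terms are absorbed. Letting $s\to\infty$ yields $w=0$ near $x_0$, which contradicts $x_0\in\Sigma_a$.

Hence $\varkappa<\infty$. The expansion of order $\varkappa+\frac34$ then reads

$$
w=h+O(\varrho^{\varkappa'}),\qquad h=\varrho^\varkappa\sum_{j\le j_0}(\ln\varrho)^j\Theta_j(\varphi),\qquad\varkappa'>\varkappa,\quad\Theta_{j_0}\not\equiv0 .
$$

As $d\to0$, the functions $d^{-\varkappa}(\ln d)^{-j_0}h(x_0+d\,\cdot)$ converge to $\varrho^\varkappa\Theta_{j_0}$ on a complex neighborhood of the closed unit arc. On this arc the limit vanishes to order at most some $m$. Choose $k>\max(m,\varkappa)$ with $\beta\le\varkappa'-\varkappa$. Then $x$ has order at most $m$ at scale $c|x-x_0|$ with a fixed constant $Q$. We enlarge $Q$ so that $Q\ge8kc_1^{-k}$.

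*Step 2: smaller scales.* Let $x$ have order at most $m$ at a small scale $R$, with $h,\tau$ as in Definition 3.3. Put $R'=R^{1+\beta^2}$, and let $\tau'$ be the supremum of $|h|$ on $B_{\mathbb C}(x,R')$. Then

$$
\tau'\ge\tau R^{m\beta^2}/Q\ge R'^k,\qquad|w-h|\le R'^{\beta/2}\tau' .
$$

On this ball the Taylor terms of degree greater than $m$ sum to at most $2\tau R^{(m+1)\beta^2}\le\tau'/2$. So some term of degree at most $m$ has size at least $\tau'/(2k)$. By Lemma 3.4, $x$ has order at most $m$ at scale $c_1R'\ge R^2$, with the same $Q$. Iterate until the scale is at most $R_0$. $\square$

## 4 Discs and frames

In sections 4 and 5 we fix $x_0\in\Sigma_a$ and the integer $k$ of Proposition 3.5. All objects lie in the flat balls provided there. Let $L$ be large and $\varepsilon=e^{-L}$.

We shall start from radii below $L^{-\omega}$. We write $X\lesssim Z$ if $X\le L^CZ$ with $C$ independent of $L$ and $\omega$. The exponent $\omega$ is chosen last. Each of the finitely many positive powers of a radius that occur below therefore beats every factor that is $\lesssim1$.

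The other constants are fixed in this order:

- $c_1$ is valid for Lemmas 3.4 and 5.1, and $c_2=c_1/100$, $c_3=c_1c_2/16$;
- $\gamma$ comes from Lemma 5.4, and $C_0\ge4$ from Proposition 5.5;
- $\alpha=2+\ln C_0/\ln(1+\gamma)$ and $\lambda=L^{-(\alpha+3)k}$.

We often use a simple covering fact. If every point of a set of diameter $\lesssim R$ is the center of a ball of radius $\gtrsim R$, then $\lesssim1$ of these balls cover the set.

### 4.1 Definitions

**Definition 4.1.** A *disc of order $m<k$* is a flat ball $B(x,r)$, $r\le L^{-\omega}$, that is contained in $\Omega$ (*interior disc*) or centered on $\partial\Omega$ (*boundary disc*). It comes with a number $\tau\ge r^k$, a homogeneous polynomial $P$ of degree $m$ with $\|P\|=1$, and a holomorphic $h$ such that

$$
\|h-P\|\le\lambda,\qquad|w(x+r\xi)/\tau-h(\xi)|\le r^{\beta/2}\quad\text{for }|\xi|<1,\ x+r\xi\in\Omega .
$$

Its *core* is $B(x,c_2r)$. It is *final* if $r\le\varepsilon$.

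A frame describes several thin, almost parallel bundles of branches of the zero set.

**Definition 4.2.** A *frame* consists of a rectangle $\mathcal R$ as in section 3.1 with diameter at most $L^{-\omega}$, a *level* $\tau$, a number $\Lambda\in[L,L^\alpha]$, and $s\ge1$ *windows*

$$
\{(x_1,\psi_j(x_1)+\rho_jt)\in\mathcal R\mid|t|<1\},\qquad j=1,\dots,s,
$$

ordered from bottom to top. The $\psi_j$ are holomorphic on $D=D(x_c,r)$. The windows have multiplicities $m_j\ge1$ with $M:=\sum m_j<k$. If $\mathcal R$ has a boundary side, then either $\psi_1\equiv0$ (*boundary window*) or we add $\psi_0\equiv0$, $\rho_0=0$. All other windows are *interior*. We require:

- **(F1)** $\tau^3\le\rho_j\le\min(\tau^{1/k},r/\Lambda)$ and $|\psi_j'|\le1/\Lambda$, and $(x_c,\psi_j(x_c))$ has distance at least $r$ from the free sides, for $j\ge1$.
- **(F2)** Each difference $e=\psi_j-\psi_i$, $i<j$, satisfies $|e|\ge2(\rho_i+\rho_j)$ and $r|e'|\le|e|$ on $D$.
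- **(F3)** In window $j$ we have $|w/\tau-U_jP_j(x_1,t)|\le\tau^\beta$. Here $P_j$ is monic of degree $m_j$ in $t$, with coefficients holomorphic on $D$ and all roots in $|t|\le1/L$. The factor $U_j$ is holomorphic on $D\times D(0,1)$ with $|U_j|^{\pm1}\le2L^\alpha/\Lambda$.
- **(F4)** $w\ne0$ in $\mathcal R$ outside the windows.

The *core* is the part of $\mathcal R$ over $I=[x_c-c_2r,x_c+c_2r]$. The frame is *final* if $\tau\le\varepsilon$.

By (F1), $\tau\le L^{-\omega/3}$, so powers of $\tau$ also beat factors that are $\lesssim1$. By (F3), the zeros of $w$ in a window satisfy $|t|\le2/L$.

The *rank* of a frame is the pair $(M,M-s')$, where $s'$ is the number of interior windows. An interior disc of order $m$ has rank $(m,m-1)$, and a boundary disc has rank $(m,m)$. Ranks are ordered lexicographically, and there are at most $k^2$ of them. Discs of order zero, and rectangles left without a window, contain no zeros and are discarded.

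### 4.2 Creation and refinement of discs

**Lemma 4.3.** *Let $x$ have order at most $m$ at scale $R\le L^{-\omega}$ with constant $Q\lesssim1$. Then, for some $R'\gtrsim R$, the set $\bar\Omega\cap B(x,R')$ is covered by the cores of $\lesssim1$ discs of order at most $m$ that lie in $B(x,R)$.*

*Proof.* Let $|x'-x|\le cR/Q$, and let $h_l$ be the homogeneous parts of $h(x'+R\xi/2)$. By Cauchy's estimates, $\|h_l\|\le\tau$ for all $l$ and $\max_{l\le m}\|h_l\|\ge c\tau/Q$.

Take any $s_0\le\lambda^2Q^{-2}$ with $s_0\gtrsim1$, and consider $s=s_0\lambda^{4i}$ for $0\le i\le k^2$. The ratio of two of the numbers $s^l\|h_l\|$, $l\le m$, lies in $(\lambda^2,\lambda^{-2})$ for at most one $i$. So for some $i$ one of them, say $\tau'$, exceeds all the others by the factor $\lambda^{-2}$. We have $\tau'\ge c\tau s^m/Q\ge(sR)^k$. The terms of degree greater than $m$ sum to at most $2\tau s^{m+1}\le C\lambda^2\tau'$. Finally $|w-h|\lesssim R^\beta\tau'$. Hence $B(x',sR/2)$ satisfies the inequalities of Definition 4.1.

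Apply this first to points $x'\in\partial\Omega$. The cores cover a boundary strip of width $\gtrsim R$. For the remaining points choose $s_0$ so small that the balls lie in $\Omega$. $\square$

**Proposition 4.4.** *The part of $\Sigma_a\cap\Omega$ in the core of a disc is covered by $\lesssim1$ cores. These belong to final discs, to discs of lower rank, or to frames of the same rank with $\Lambda=L^\alpha$ and level at least $\varepsilon^{2k}$.*

*Proof.* Let the disc have order $m\ge1$ and radius $r>\varepsilon$. In the variable $\xi$, Lemma 3.4 gives $\tilde h$ on $B_{\mathbb C}(0,c_1)$ with $|\tilde h-P|\le2\lambda$ and $|w/\tau-\tilde h|\le Cr$. Below, $\mathbf e$ denotes a real unit vector, required to be tangential for a boundary disc.

*Case 1: $\|\partial_{\mathbf e}P\|\le L\lambda$ for some $\mathbf e$.* Take $\mathbf e$ as the first axis. Then $\tilde h=\pm\xi_2^m+O(L\lambda)$. Put

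$$
r'=c_1r/4,\qquad\rho=r'L^{-\alpha},\qquad\psi=0,\qquad\tau'=\tau(\rho/r)^m\ge\rho^k\ge\varepsilon^{2k}.
$$

In the variable $t=x_2/\rho$ we have $\tau\tilde h/\tau'=\pm t^m+O(L^{-2k})$ for $|t|\le2$. This function approximates $w/\tau'$ with error $\lesssim\rho$. Hölder continuity of $w$ gives $\tau'\le C\rho^{1/2}$, hence (F1). Weierstrass preparation gives (F3), and $w\ne0$ for $\rho\le|x_2|\le r'$. So a bounded number of rectangles of half width $r'$ in $\{|x_2|<r'\}\cap\Omega$ are frames whose cores cover the core of the disc.

*Case 2: $\|\partial_{\mathbf e}P\|>L\lambda$ for all $\mathbf e$.* Let $E$ be the set of real $\xi$ with $|\xi|\le c_2$ at which all derivatives of $\tilde h$ of order less than $m$ have modulus at most $\lambda L^{-k}$. For a boundary disc we admit only boundary points to $E$. Comparing the derivatives of order $m-1$ at $\xi,\xi'\in E$ gives

$$
(cL\lambda-C\lambda)|\xi-\xi'|\le2\lambda L^{-k}.
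$$

So $\operatorname{diam}E\le CL^{-k-1}$.

If $E\ne\emptyset$, pick $\xi^*\in E$. The part of degree $m$ of $L^m\tilde h(\xi^*+\xi/L)$ is $P+O(\lambda)$, and the rest is $O(\lambda/L)$. Thus $B(x+r\xi^*,r/L)$ is a disc of the same rank. Its core contains the $L^{-2}$-neighborhood of $E$.

All other admitted points have order at most $m-1$ at scale $c_1r/2$ with constant $\lesssim1$, and Lemma 4.3 applies to them. For a boundary disc there remain points at distance $\gtrsim r$ from $\partial\Omega$. They have order at most $m$ at the scale of this distance, so Lemma 4.3 covers them by interior discs. All these discs have lower rank.

Repeat the argument for the single new disc of the same rank. After at most $L$ steps it is final or falls under Case 1. $\square$

## 5 Refinement of frames

### 5.1 The improved model

For any frame, the interfaces $\phi_j=\psi_j+\rho_j$ satisfy (3.1) with $d=\tau^3$. Each window lies within one layer. By (F4) we can choose $\chi$ so that $w^+=\chi w$ outside the windows. The windows have area at most $\tau^{1/k}$, and $|w|\lesssim\tau$ in them. Since $1/(2k)=10\beta$,

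$$
\|w^+-\chi w\|_{L^2(\mathcal R)}\lesssim\tau^{1+10\beta}.\tag{5.1}
$$

In the rest of this section the frame is not final. We write $D_1=D(x_c,c_1r)$.

**Lemma 5.1.** *There is $c_1>0$, depending only on $k$ and the data, such that*

$$
|w/\tau-\tilde U_j\tilde P_j|\le\tau^{8\beta}\qquad\text{in window }j\text{ for }|x_1-x_c|<c_1r,\ |t|<c_1.\tag{5.2}
$$

*Here $\tilde U_j$ is holomorphic on $D_1\times D(0,c_1)$ with $|\tilde U_j/U_j|^{\pm1}\le2$, and $\tilde P_j$ is monic of degree $m_j$ in $t$. The coefficients of $\tilde P_j$ are polynomials of degree at most $CL$ in $x_1$. On $D_1$ they differ from those of $P_j$ by at most $\tau^{\beta/3}$, and the roots satisfy $|t|\le2/L$.*

*Proof.* Extend $\tilde w/\tau$ from the layer of window $j$ by Lemma 3.2, and call the result $F(x_1,t)$. It is holomorphic and bounded by $\tau^{-8}$ on $D(x_c,c_*r/2)\times D(0,1)$. By (5.1), $|w/\tau-F|\le\tau^{9\beta}$ at real points of the window. Together with (F3), Lemma 3.1 gives $|F-U_jP_j|\le\tau^{\beta/2}$ on $D(x_c,4c_1r)\times D(0,4c_1)$.

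We have $|U_jP_j|\gtrsim1$ on $|t|=2c_1$. By Rouché's theorem and Weierstrass preparation, $F$ is the product of a unit $\tilde U_j$ and a monic polynomial of degree $m_j$. The contour integrals for the power sums of the roots show that its coefficients differ from those of $P_j$ by $\lesssim\tau^{\beta/2}$. The maximum principle then bounds $(\tilde U_j/U_j)^{\pm1}$. Since $\tau>e^{-L}$, Taylor truncation at degree $CL$ changes the coefficients by at most $\tau$ on $D_1$. Rouché's theorem on $|t|=2/L$ locates the roots. $\square$

Let $\bar t_j(x_1)$ be the mean of the roots of $\tilde P_j$ for an interior window, and $\bar t_j=0$ for a boundary window. Let $\delta_j(x_1)$ be the largest distance of a root from $\bar t_j$. With $n=2\cdot k!$ we write

$$
\tilde P_j(x_1,\bar t_j+t)=t^{m_j}+\sum_{i=1}^{m_j}b_{ji}(x_1)t^{m_j-i},\qquad v=\max_j\delta_j^{m_j},\qquad H=\sum_{j,i}b_{ji}^{\,nm_j/i}.
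$$

The numbers $\delta_j$ and $\max_i|b_{ji}|^{1/i}$ agree up to constant factors. The function $H$ is holomorphic on $D_1$ with $|H|\le Cv^n\le1$, and its summands are nonnegative on the real axis. We use the threshold $\theta=\tau^{\beta/4}$.

### 5.2 Lowering the rank

Call $X\subset I$ *reducible* if the part of $\Sigma_a\cap\mathcal R$ over $X$ is covered by the cores of $\lesssim1$ discs and frames of lower rank. For $s=1$ we drop the index $j$.

**Lemma 5.2.** *A set $X\subset I$ is reducible in each of the following cases.*

*(a) $s\ge2$ and $\operatorname{diam}X\lesssim\max_j\rho_j$.*

*(b) $s=1$ and $\operatorname{diam}X\lesssim\rho\varrho$, where $\tau^{\beta/m}\le\varrho\le8/L$. Moreover, every $x\in X$ satisfies $\delta(x)\le\varrho$ and*

$$
|\rho^lb_i^{(l)}(x)|\gtrsim\varrho^{i-l}\qquad\text{for some }0\le l<i\le m.\tag{5.3}
$$

*Proof.* We begin with an observation. Let $\tau^{\beta/m_j}\le\varrho\le1$ and $m'\in\{m_j-1,m_j\}$. Consider a point over $I$ in the closure of window $j$ with $|t|\le c_1/4$. Suppose that, in the variables $(x_1/\rho_j,\,t-\bar t_j)$, some derivative of $\tilde P_j$ of order $l\le m'$ has modulus $\gtrsim\varrho^{m_j-l}$ there. Then the point has order at most $m'$, with constant $\lesssim1$, at every scale $R$ with $\rho_j\varrho\lesssim R\le c_1\rho_j\varrho/16$.

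Indeed, $h=\tau\tilde U_j\tilde P_j$ is holomorphic and $\lesssim\tau$ within distance $c_1\rho_j/8$. At scale $R$ its terms of degree at least $m_j$ therefore sum to $\lesssim\tau\varrho^{m_j}$. Differentiating $\tilde P_j=h/(\tau\tilde U_j)$ shows that some term of degree at most $l$ is $\gtrsim\tau\varrho^{m_j}\ge R^k$. By (5.2) the relative error is $\lesssim\tau^{7\beta}\le R^\beta$.

(a) By the pigeonhole principle there is $r^*=\Lambda^{-i}\max_j\rho_j$, $0\le i\le k$, such that no $\rho_j$ lies in $(r^*/\Lambda,r^*)$. Call a window wide if $\rho_j\ge r^*$. The zeros in a wide window have order at most $m_j<M$, by the observation with $\varrho=1$. Lemma 4.3 covers them.

Next take rectangles of half width $r^*$, with the old horizontal sides, centered at $\lesssim1$ points $x\in X$ so that their cores cover $X$. For each wide window remove the heights between $\psi_j(x)-\rho_j$ and $\psi_j(x)+\rho_j$. The remaining rectangles, with the old data of the narrow windows, are frames. Their total multiplicity is less than $M$.

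(b) By (5.2), the zeros over $x\in X$ satisfy $|t-\bar t|\le2\varrho$. By (5.3) and the observation, the central point $t=\bar t$ has order at most $m-1$. Lemma 4.3 covers a neighborhood of it of radius $\gtrsim\rho\varrho$.

The other zeros satisfy $|t-\bar t|\gtrsim\varrho$. In an interior window $\partial_t^{m-1}\tilde P=m!\,(t-\bar t)$, so they also have order at most $m-1$. In a boundary window they have order at most $m$ at a scale below their distance from $\partial\Omega$. They then give interior discs, whose rank is lower than $(m,m)$. $\square$

The next two constructions produce frames on discs $D(x,r')$ with $x\in I$ and $r'\le c_1r/4$. They keep the horizontal sides and replace $\Lambda$ by $\Lambda/C_0$. A new window has width at most $\rho_j/L$ and center $\psi_j+\rho_j\tilde t$, where $\tilde t$ is holomorphic with $|\tilde t|\le2/L$ on $D(x,2r')$. This changes the differences in (F2) by a relative amount $O(1/L)$. By Cauchy's estimate, (F2) persists for windows that stem from different indices $j$.

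**Lemma 5.3.** *The set $\{x\in I\mid H(x)\ge\theta\}$ is reducible. The frames used have level at least $\tau^2$.*

*Proof.* Let $S\subset\mathbb C$ be the set of zeros of the discriminants of the square-free parts of the $\tilde P_j$. For a boundary window use $t\tilde P_1$ instead. Then $\#S\le CL$. Put

$$
r_x=L^{-3}\min(\operatorname{dist}(x,S),c_2r),\qquad\hat\rho(x)=\begin{cases}\rho\,\delta(x),&s=1,\\ \max_j\rho_j,&s\ge2.\end{cases}
$$

All points under consideration satisfy $v(x)\ge\theta$.

*Points with $r_x<\Lambda\hat\rho(x)$.* For $s\ge2$ they lie in $\lesssim1$ intervals of length $\max_j\rho_j$, and Lemma 5.2(a) applies. For $s=1$ sort them into $O(L)$ classes $\varrho/2<\delta(x)\le\varrho$. Each class lies in $\lesssim1$ intervals of length $\rho\varrho$, and Lemma 5.2(b) applies with $l=0$.

*Points with $r_x\ge\Lambda\hat\rho(x)$.* We construct a frame of lower rank on $D(x,r_x)$. Since $r_x\ge\varepsilon^4$, a Vitali argument shows that $\lesssim1$ of these frames suffice: there are $O(L^3)$ for each point of $S$ and each dyadic distance from it, and $O(L^3)$ far from $S$.

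On $D(x,L^3r_x)$ the roots $t_i$ of $\tilde P_j$ are holomorphic. Let $g$ be a difference of two of them or, in a boundary window, a root itself. Then $|g|\le1$, and $g$ vanishes identically or nowhere. Apply Harnack's inequality to $-\ln|g|$, separately for $|g(x)|\ge\varepsilon^5$ and $|g(x)|<\varepsilon^5$. This yields

$$
|g-g(x)|\le L^{-1}|g(x)|+\varepsilon^2\qquad\text{on }D(x,2r_x).\tag{5.4}
$$

For each root of $\tilde P_j$ define

$$
\Pi_i(R)=\prod_{i'=1}^{m_j}\max\big(R,|t_i(x)-t_{i'}(x)|\big).
$$

The *distances of $t_i$* are the numbers $|t_i(x)-t_{i'}(x)|$, together with $|t_i(x)|$ in a boundary window. Evaluating each $\Pi_i$ at the distances of $t_i$ gives at most $2k^2$ numbers over all windows. So we can choose $\sigma=v(x)L^{-4kl}$, $1\le l\le2k^2+1$, such that none of them lies in $(\sigma L^{-2k},\sigma L^{2k})$. Define $R_i$ by $\Pi_i(R_i)=\sigma$. Then

$$
\tau^\beta\le\sigma\le R_i\le\sigma^{1/m_j}\le L^{-4}v(x)^{1/m_j},\tag{5.5}
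$$

and each distance of $t_i$ is at most $L^{-2}R_i$ or at least $L^2R_i$.

If $|t_i(x)-t_{i'}(x)|\le L^{-2}R_i$, then $R_{i'}/R_i=1+O(L^{-2})$. So this closeness is an equivalence relation. For each class $\mathcal C$ let $R$ be one of its radii $R_i$. In a boundary window, at most one class has $|t_i(x)|\le L^{-2}R_i$, and it receives the center $t_{\mathcal C}=0$. Every other class receives the mean of its roots as center. Drop the classes that are not invariant under complex conjugation. In a boundary window also drop those with negative center.

Each remaining class gives a window with center $\psi_j+\rho_jt_{\mathcal C}$, width $\rho_jR$ and multiplicity $\#\mathcal C$. The new level is $\tau\sigma$. We check Definition 4.2.

(F1) The bounds on the widths follow from (5.5) and $r_x\ge\Lambda\hat\rho(x)$. By (5.4), $t_{\mathcal C}-\bar t_j$ varies by at most $C(\delta_j(x)/L+\varepsilon^2)$ on $D(x,2r_x)$. Also $|\bar t_j'|\le C/(Lr)$. So the slopes grow by at most $1/\Lambda$.

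(F2) Consider two centers from the same old window, or a nonzero center and $0$ in a boundary window. By (5.4) their difference is constant up to a relative error $O(1/L)$. Its modulus is at least $L^2/4$ times the radii involved.

(F3) By (5.4) the roots in $\mathcal C$ stay within $R/L$ of $t_{\mathcal C}$. They define the new monic polynomial. The new unit is $\tilde U_j$ times

$$
\sigma^{-1}R^{\#\mathcal C}\prod_{i'\notin\mathcal C}(t_{\mathcal C}+Rt-t_{i'}),
$$

and this factor has modulus $1+O(1/L)$. The error is $\tau^{8\beta}/\sigma\le(\tau\sigma)^\beta$.

(F4) At a point of an old window outside the new ones, $|t-t_i|\ge R_i/2$ for all $i$, including the dropped roots. If $t_i$ is the nearest root, then $|t-t_{i'}|\ge\frac12\max(R_i,|t_i-t_{i'}|)$ for all $i'$. Hence $|\tilde P_j|\ge c\sigma$. So $w\ne0$, by (5.2) for $|t|<c_1$ and by the old (F3) otherwise.

Finally consider a window with $\delta_j(x)^{m_j}=v(x)$. By (5.5) its radii satisfy $R_i\le L^{-4}\delta_j(x)$. If it is interior, it has at least two classes. If it is the boundary window, it has a class away from $0$. So either $M$ decreases, or $M$ is unchanged and the number of interior windows increases. The rank is lower. $\square$

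### 5.3 Lowering the level

**Lemma 5.4.** *There is $\gamma\in(0,\beta]$, depending only on $k$ and $c_2$, with the following property. Let $E$ be a continuum of diameter $d\in(0,c_3r]$ that contains a point $x\in I$. If $|H|\le\theta$ on $E$, then $v\le\tau^{2\gamma}$ on $D(x,2d/c_2)$.*

*Proof.* We have $D(x,8d/c_2)\subset D_1$. The set $E$ joins $x$ to $\partial D(x,d/2)$, so Beurling's estimate [16] gives $|H|\le\theta^c$ on $D(x,d/4)$. The three circles theorem extends this to $D(x,4d/c_2)$ with a smaller $c$. On the real diameter the bound holds for each summand of $H$. The two constants theorem then bounds each summand by $\theta^{c'}$ on $D(x,2d/c_2)$. $\square$

Put $\eta=\tau^\gamma$, $\varrho_j=\eta^{1/m_j}$ and $r_{\min}=\Lambda\max_j(\rho_j\varrho_j)/C_0$. Suppose that $x\in I$ and

$$
r_{\min}\le r'\le c_1r/4,\qquad\delta_j\le\varrho_j/L\ \text{ on }D(x,r')\text{ for all }j.\tag{5.6}
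$$

Then we obtain a frame of the same rank on $D(x,r')$, called a *child*. It has level $\tau\eta$, centers $\psi_j+\rho_j\bar t_j$, widths $\rho_j\varrho_j$, and polynomials $\eta^{-1}\tilde P_j(x_1,\bar t_j+\varrho_jt)$. Conditions (F1) and (F2) follow as before. Conditions (F3) and (F4) follow from (5.2), because $|\tilde P_j|\ge c\eta$ outside the new windows. Note that $v\le\eta^2$ on $D(x,r')$ implies the second part of (5.6).

Along any line of descent through frames there are at most $1+\ln L/\ln(1+\gamma)$ passages to a child before the level falls below $\varepsilon$. There are at most $k^2$ reductions of the rank. By the choice of $\alpha$, all frames that occur therefore have $\Lambda\ge L$.

**Proposition 5.5.** *For every frame that occurs, the part of $\Sigma_a$ in its core is covered by $\lesssim1$ cores. These belong to final frames, or to discs and frames of lower rank.*

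*Proof.* We build a tree of children. Each node is responsible for the zeros over a set $X\subset I$. An *unmarked* node has $X=I$, and the root is unmarked. A *marked* node carries a domain $G_0$ with $X\subset G_0$ and $\bar G_0\subset D(x_c,c_2r)$.

*Step 1: treatment of a node that is not final.* The points of $X$ with $H\ge\theta$ are reducible by Lemma 5.3. The others lie in components $G$ of $\{|H|<\theta\}\subset D_1$. We consider only components that meet $X$. Call $G$ *large* if $\operatorname{diam}G>c_3r$, and *small* otherwise.

A point $x\in X$ in a large component is the end of a path in $G$ of diameter $c_3r/2$. By Lemma 5.4, (5.6) holds with $r'=c_3r/c_2$. So a bounded number of unmarked children take care of all large components.

Let $G$ be small. Then $|H|=\theta$ on $\partial G$, and $G$ contains a zero of $H$. If any small component exists, Jensen's formula bounds the number of zeros in $D(x_c,2c_2r)$ by $C\ln(1/\tau)$. In particular there are at most $CL$ small components. Put

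$$
r'=\max(2\operatorname{diam}G/c_2,\ r_{\min}).
$$

If (5.6) holds for some $x\in G\cap X$, create this child, mark it with $G$, and make it responsible for $G\cap X$.

Otherwise Lemma 5.4 shows that $r'=r_{\min}$, and we claim that $G\cap X$ is reducible. For $s\ge2$ this is Lemma 5.2(a). Let $s=1$ and $x\in G\cap X$. Lemma 5.4 gives $\delta(x)\le\varrho$. Since (5.6) fails, some $|b_i|$ exceeds $(\varrho/2L)^i$ somewhere in $D(x,r_{\min})$. On the other hand $|b_i|\le CL^{-i}$ on $D_1$, and $r_{\min}\le r\varrho/C_0$. So the Taylor terms of $b_i$ at $x$ of degree at least $i$ contribute at most

$$
CL^{-i}\Big(\frac{2\varrho}{c_1C_0}\Big)^i\le\frac12\Big(\frac\varrho{2L}\Big)^i .
$$

This inequality fixes $C_0$ in terms of $k$ and $c_1$. Some term of degree $l<i$ must therefore be $\gtrsim\varrho^i$. This gives (5.3), and Lemma 5.2(b) proves the claim.

*Step 2: the size of the tree.* Give an unmarked node the weight $W=\ln(1/\tau)$. Give a node marked with $G_0$ the weight $W$ equal to the number of zeros in $G_0$ of its parent's function $H$, with multiplicity. All weights are at least one. We claim that the children of a node have total weight at most $CW$.

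For an unmarked node this follows from the two counts in Step 1.

Now let the node be marked with $G_0$, and let $H_0,\eta_0,\theta_0$ belong to its parent. The function $H$ is a fixed polynomial in the coefficients of the $\tilde P_j$. The same expression formed with the node's $P_j$ equals $\eta_0^{-n}H_0$. So Lemma 5.1 gives

$$
|H-\eta_0^{-n}H_0|\le C\tau^{\beta/3}\le\theta\ \text{ on }\bar G_0,\qquad|\eta_0^{-n}H_0|=\eta_0^{-n}\theta_0\ge2\theta/\eta\ \text{ on }\partial G_0 .
$$

By Rouché's theorem $H$ has exactly $W$ zeros $\zeta_1,\dots,\zeta_W$ in $G_0$. Moreover $|H|\ge\theta/\eta$ on $\partial G_0$. All components that meet $X$ thus lie in $G_0$, and the marked children have total weight at most $W$.

Unmarked children occur only if $G_0$ contains a path of diameter $c_3r/2$ on which $|H|<\theta$. The minimum principle for $H/\prod(\zeta-\zeta_i)$ gives

$$
|H(\zeta)|\ge\frac\theta\eta\prod_{i=1}^W\frac{|\zeta-\zeta_i|}{2c_2r}\qquad\text{in }G_0 .
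$$

The path has logarithmic capacity at least $c_3r/8$, so $\prod|\zeta-\zeta_i|\ge(c_3r/8)^W$ at one of its points [16]. Hence $\eta\ge(c_3/16c_2)^W$, that is, $W\ge c\ln(1/\tau)$. The boundedly many unmarked children therefore have total weight at most $CW$. This proves the claim.

The root has weight at most $L$, and the tree has $O(\ln L)$ generations. So it has $\lesssim1$ nodes. Each node that is not final contributes $\lesssim1$ objects of lower rank. $\square$

## 6 Exponential convergence

From now on constants may also depend on $\omega$.

### 6.1 The cover of the switching set

**Theorem 6.1.** *For large $L$, the set $\Sigma\cap\Omega$ and the corners of $\Omega$ are covered by at most $L^C$ balls $B(z_i,r_i)$ with $r_i\ge\varepsilon^C$. For each ball, either $r_i=\varepsilon$, or $B(z_i,4r_i)\cap\bar\Omega\subset\mathcal R'$ for a frame for $w_a$ or $w_b$. This frame has half width $16r_i$, level in $[\varepsilon^C,\varepsilon]$ and at most $K$ windows, with $K$ independent of $L$.*

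*Proof.* By compactness and symmetry it suffices to cover $\Sigma_a\cap\Omega\cap B(x_0,d_0)$ for one point $x_0\in\Sigma_a$. We take for $K$ the largest of the finitely many values of $k$.

Set $B(x_0,\varepsilon)$ aside. Apply Proposition 3.5 with $R_0=L^{-\omega}$ and then Lemma 4.3. Each of the $O(L)$ remaining dyadic annuli is covered by the cores of $L^C$ discs. Propositions 4.4 and 5.5 replace a disc or frame by $L^C$ objects that are final or have lower rank. There are at most $k^2$ ranks, so we end with $L^C$ final objects. All levels are at least $\varepsilon^{2k}$.

A final disc lies in a ball of radius $\varepsilon$. For a final frame take the balls of radius $r/16$ about the points $(x_c,\psi_j(x_c))$, and note that $r\ge\tau^3$. Add a ball of radius $\varepsilon$ at each corner. $\square$

### 6.2 Proof of Theorem 2.2

*The mesh.* Let $c_4$ be a small constant. Starting from a fixed, suitably labelled triangulation, apply newest vertex bisection until every triangle satisfies

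$$
\operatorname{diam}T\le c_4\min\big(1,\ \min_i(r_i+\operatorname{dist}(z_i,T))\big).
$$

Each ball causes a bounded number of triangles to be marked in each of $O(L)$ generations. By [4], the number of triangles added, including those needed for conformity, is bounded by a constant times the number of marked ones. So $\#\mathcal T\le L^C$, and $\mathcal T$ is uniformly shape regular.

*Local approximation.* Let $\Omega_z$ be the patch of a vertex $z$. We construct $y_z=\pi_0+\sum_j\pi_jg_j^+$, with at most $K$ cuts $g_j$ and all degrees at most $p=\lceil CL\rceil$, such that

$$
\|y-y_z\|_{H^1(\Omega_z)}+\|y-y_z\|_{L^\infty(\Omega_z)}\le C\varepsilon^{1/2}.\tag{6.1}
$$

There are three cases.

1. We have $|z-z_i|\le2r_i$ for a ball with $r_i=\varepsilon$. Take the constant $y_z=y(z)$ and use $y\in W^{1,4}$.
2. We have $|z-z_i|\le2r_i$ for a ball that belongs to a frame. Then $\Omega_z\subset\mathcal R'$ and $\operatorname{diam}\Omega_z\le Cc_4r$. By (5.1) and Lemma 3.2, $\tilde y$ approximates $y$ within $\varepsilon$ in both norms.
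3. We have $|z-z_i|>2r_i$ for all $i$. Then the distance from $z$ to $\Sigma\cap\Omega$ and to the corners is at least $\operatorname{diam}\Omega_z/(Cc_4)$. So there is a rectangle free of $\Sigma$, of diameter at most $r_0$, with $\Omega_z\subset\mathcal R'$ and $\operatorname{diam}\Omega_z\le Cc_4r$. On it, each of $w_a,w_b$ is either positive or nonpositive throughout, and at least one is positive. Hence Lemma 3.2 applies, for one of the two bounds, with $s=0$ and $\tilde y=y$.

In cases 2 and 3 the layers that meet $\Omega_z$ are consecutive. For small $c_4$, the corresponding pieces of $\tilde y$ are holomorphic on $B_{\mathbb C}(z,c_*r/2)$ and bounded by $\varepsilon^{-C}$. Neighboring pieces agree on their interface, so their difference is divisible by $x_2-\phi_j(x_1)$. Therefore

$$
\tilde y=F_0+\sum_jF_j\,(x_2-\phi_j(x_1))^+\qquad\text{on }\Omega_z,
$$

where the $F_j$ are holomorphic and bounded by $\varepsilon^{-C}$ on $B_{\mathbb C}(z,c_*r/8)$.

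Replace $F_j$ and $\phi_j$ by their Taylor polynomials of degree $p$ at $z$. The functions and their gradients change by at most $\varepsilon^{-C}2^{-p}$ on $\Omega_z$. The region between an interface and its replacement has area at most $C2^{-p}$. The total error in both norms is thus at most $\varepsilon^{-C}2^{-p/2}$, which proves (6.1).

If $Y=H_0^1(\Omega)$ and $z\in\partial\Omega$, then $y_z$ vanishes on $\partial\Omega\cap\bar\Omega_z$. This is clear in case 1. In the other cases $F_0$ and its Taylor polynomial vanish on $x_2=0$, and the cuts are negative there. The adjoint $q$ is treated in the same way with the same cuts.

*Gluing.* The function $\sum_z\Phi_zy_z$ belongs to the extended $hp$ space $V$ defined by $\mathcal T$, $p$ and these cuts. Since $\|\nabla\Phi_z\|_{L^2}\le C$, (6.1) yields

$$
\Big\|y-\sum_z\Phi_zy_z\Big\|_{H^1(\Omega)}\le L^C\varepsilon^{1/2}\le e^{-L/3},
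$$

and likewise for $q$. The size of $V$ is at most $L^{1/\kappa}$ for some $\kappa>0$. Choosing $L=N^\kappa$ proves the theorem. $\square$

The cover also limits how fragmented the active and inactive sets can be.

**Corollary 6.2.** *Under Assumption 1.1, for small $\delta>0$, at most $|\ln\delta|^C$ connected components of $\Omega\setminus\Sigma$ exhaust $\Omega$ up to a set of area $\delta$.*

*Proof.* Consider the patches of case 3 and the components of the final frames with their windows removed. These are at most $L^C$ connected sets that avoid $\Sigma$. The rest of $\Omega$ has area at most $L^C\varepsilon^{1/K}$. Take $L=2K|\ln\delta|$. $\square$

**Remark 6.3.** The exponent $\kappa$ obtained here deteriorates with the vanishing orders of $w_a$ and $w_b$, and the constants are not uniform in the data or in $\nu$. The proof does not show that a particular adaptive algorithm, such as that of [19] augmented by cuts, generates these spaces.
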